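# INTERPOLATION OF SPARSE POLYNOMIALS FROM A BLACK BOX THAT IS MOSTLY WRONG

Claude

*Autonomous unpublished manuscript*

**Abstract.** We interpolate a sparse integer polynomial, up to a list of $O(1/\alpha)$ candidates, from a black box that is approximately right on only a fraction $\alpha$ of a grid of $D$-th roots of unity and is adversarial elsewhere. For $n$ variables, $t$ terms, degree $d$ and coefficients bounded by $L$, our randomized algorithm uses $poly(n,t,\log D,\log L,1/\alpha)$ bit operations. It requires $D\ge d\cdot poly(n,t,1/\alpha)$, and $O(t\log D+\log L)$ bits of accuracy in the right answers. In one variable, for every $D>d$ and every fixed $\epsilon>0$, we reach $\alpha=d/D+\epsilon$, with a number of bits and a list size that are larger but still polynomial. The threshold $d/D$ cannot be lowered in general.

## 1. Introduction

We study the recovery of a sparse polynomial from an unreliable black box. The polynomial $P$ has $n$ variables, at most $t$ terms, degree at most $d$ in each variable, and integer coefficients of absolute value at most $L$. The box is queried at points whose coordinates are $D$-th roots of unity, and time is measured in bit operations. Mansour [Man95] proved that if *every* answer is close to the true value, then $P$ can be found in randomized time $poly(n,t,\log d,\log L)$.

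We assume only that a fraction $\alpha$ of the answers are close to the true values. An adversary decides where these are and what the box says elsewhere. Such a box can mix $\lfloor1/\alpha\rfloor$ different polynomials, so the output has to be a list.

Our main result, Theorem 5.2, is that polynomial time suffices however small $\alpha$ is. Suppose that $D\ge d\,(2nt/\alpha)^{c}$ for an absolute constant $c$, and that the right answers are accurate to $O(t\log D+\log L)$ bits. Then in time $poly(n,t,\log D,\log L,1/\alpha)$ we find at most $4/\alpha$ polynomials, among them every $P$ that fits a fraction $\alpha$ of the answers. For $\alpha=1$ and the smallest admissible $D$ this gives the time bound of [Man95], since sampling then picks $P$ out of the list.

For one variable we determine how much agreement is needed on an arbitrary grid $D>d$.

* Agreement $\sqrt{d/D}+\epsilon$ suffices, with $O(t\log(D/\epsilon)+\log L)$ bits of accuracy and time polynomial also in $1/\epsilon$ (Theorem 3.5).
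* Agreement $d/D+\epsilon$ suffices for every fixed $\epsilon$. The number of bits, the list size and the time are then polynomials in $t,\log D,\log L$ whose degrees depend on $\epsilon$ (Theorem 4.4).

Both theorems also allow complex coefficients of modulus between $1$ and $L$, which they recover approximately.

The second threshold is optimal. If $d$ divides $D$, the binomials $a(x^d-1)$ with $|a|\le L$ all agree with the zero box on a fraction $d/D$ of the grid, and their number is exponential in $\log L$. A similar example shows why the grid must be finer than the degree. If $D=d+1$ and $t$ divides $D$, all multiples of $\sum_{j<t}x^{jD/t}$ vanish on a fraction $1-1/t$ of the grid.

Much of the work after [Man95] reduces the running time or the number of queries, for exact answers or for noise of bounded norm; see [HIKP12, GGPR22, CL26]. Wrong answers were treated in the algebraic model by Kaltofen and Pernet [KP14] and by Kaltofen and Yang [KY24]. With polynomially many evaluations, the error rates that they guarantee are of order about $1/t$. Saraf and Yekhanin [SY11] showed that, over a finite field, $O(t)$ random values determine a sparse polynomial even if a small constant fraction of them is corrupted.

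The closest work is that of Chen and De [CD20]. They tolerate any rate below $1/2$ of *randomly placed* errors, in time polynomial in $t$ and $\log d$. They also tolerate adversarial errors at rates approaching $1/2$ when the coefficients lie in a lattice, but then their running time is polynomial in $d$. List decoders for dense polynomials [ALRS98, GS99, STV01] need exact values and time polynomial in $d$. Noise-tolerant versions of the Berlekamp–Welch unique decoder for dense polynomials appear in [BFLL21, MK26]. We know of no earlier algorithm that is polynomial in $t$ and $\log d$ and withstands an adversarial majority.

Our method starts from the fact that, on a short window of the grid, $P$ is close to a polynomial $p$ of low degree. We apply the interpolation step of Guruswami and Sudan [GS99] to the window. Since the data are inexact, $p$ need not satisfy the resulting equation. We show that $p$ is nevertheless close to a solution on one small disc, with only a constant loss in accuracy. Sparsity then lets Prony's method [BOT88, GLL09] recover $P$ from that disc. To reach $d/D$ we use the interpolation with derivatives that Brakensiek et al. [BCP+26] introduced for Reed–Solomon codes (see also [Jer26, HKS26]), and we make it work with inexact data. The multivariate case uses random substitutions, as in [AR14], and extends exponents one coordinate at a time, as in [Zip79, Man95].

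Remark: An error-free box needs only logarithmic accuracy in [Man95]. We ask for more bits, and their cost is included in our running times. We do not claim that our accuracy is the least possible.

Section 2 describes the model and collects some tools. Section 3 gives the first univariate algorithm, and Section 4 lowers its agreement to $d/D+\epsilon$. Section 5 treats several variables.

## 2. Preliminaries

**The Black Box Model:** Let $\omega_D=\exp(2\pi\mathrm i/D)$. For $k\in\mathbb Z_D^n$ write $P[k]=P(\omega_D^{k_1},\dots,\omega_D^{k_n})$. A black box is a function $f$ on $\mathbb Z_D^n$, fixed before the algorithm makes its random choices. Given an accuracy $\eta=2^{-b}$, the *agreement* of $P$ with $f$ is the fraction of $k$ for which $|f(k)-P[k]|\le\eta$. The values of $f$ are Gaussian rationals with $O(b+\log tL)$ bits. We assume $1\le d<D$ and $t\le D$; in one variable the latter loses nothing.

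A polynomial is *admissible* if it has at most $t$ terms, degree at most $d$, and complex coefficients whose non-zero values have modulus in $[1,L]$. A *$\gamma$-approximation* of it has the same exponents and has each coefficient within $\gamma$. The zero polynomial is always included among the candidates, so we may assume $P\ne0$.

**Standard computations:** Linear algebra and polynomial gcds over $\mathbb Q(\mathrm i)$ take polynomial time. So does the approximation of elementary functions and of roots of polynomials. Our algorithms try polynomially many guesses. A trial is abandoned if it meets an undefined operation or exceeds the time bound valid for the correct guess.

**Averaging:** A random variable in $[0,1]$ with mean at least $\alpha$ is at least $\alpha-\gamma$ with probability at least $\gamma$.

**Values on a short arc:** In the next two lemmas $0<\theta\le1/d$, $\zeta=\exp(\mathrm i\theta)$, and $G=\sum c_ex^e$ has degree at most $d$. The numbers $\zeta^0,\dots,\zeta^d$ are at least $\theta/2$ apart.

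LEMMA 2.1. *If $G$ has at most $T$ terms and $|G(\zeta^j)|\le\gamma$ for $0\le j<T$, then every $|c_e|\le\gamma(4/\theta)^{T-1}$.*

*Proof.* Let $\sum_j\lambda_jx^j$ be the Lagrange polynomial that equals $1$ at $\zeta^e$ and vanishes at $\zeta^{e'}$ for the other exponents $e'$ of $G$. Then $c_e=\sum_j\lambda_jG(\zeta^j)$ and $\sum_j|\lambda_j|\le(4/\theta)^{T-1}$. □

LEMMA 2.2. *(Prony's method) Let $G$ have at most $t$ terms, each with a coefficient of modulus at least $1/4$. Given $G(\zeta^j)$, $0\le j<2t$, with error at most $\gamma\le(\theta/24)^{2t}$, one can compute a $\gamma(4/\theta)^t$-approximation of $G$ in polynomial time.*

*Proof.* Call the given numbers $y_j$. Find a non-zero $\Lambda=\sum_{i\le t}\lambda_ix^i$ with $\sum_i\lambda_iy_{i+j}=0$ for $0\le j<t$. For the analysis, scale it so that $\sum|\lambda_i|=1$. Then $|\sum_ec_e\Lambda(\zeta^e)\zeta^{ej}|\le\gamma$ for $j<t$. By Lemma 2.1, each exponent $e$ of $G$ satisfies
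$$|\Lambda(\zeta^e)|\le\gamma(4/\theta)^t<(\theta/24)^t.$$

Write $\Lambda=\lambda\prod(x-r_i)$, so that $|\lambda|\prod(1+|r_i|)\ge1$. If $|x|=1$ and $|x-r|\ge\theta/8$, then $|x-r|/(1+|r|)\ge\theta/24$. Hence some root lies within $\theta/8$ of $\zeta^e$.

Rounding the numbers $\arg(r_i)/\theta$ therefore gives at most $t$ integers in $[0,d]$ that include all the exponents. Solve the Vandermonde system on these integers. By Lemma 2.1 the error, including rounding, is at most $\gamma(4/\theta)^t<1/8$. Discard the coefficients of modulus below $1/8$. □

LEMMA 2.3. *Let $G$ be univariate, of degree at most $d$, with at most $2t$ terms. Suppose that its coefficients have modulus at most $4L$ and one has modulus at least $1/16$. If $b\ge C(t\log D+\log L)$ for a large enough absolute constant $C$, then $|G[k]|>8t\sqrt\eta$ for all but at most $d$ values of $k$.*

*Proof.* The open discs of radius $2/D$ about the $D$-th roots of unity are disjoint, so all but $d$ of them contain no zero of $G$. Consider such a disc, with center $x$. On it $|G|\le H=64tL$.

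Apply Lemma 2.1 to $z\mapsto G(xz)$ with $\theta=1/(2tD)$. It gives a point within $1/D$ of $x$ at which $|G|\ge\mu=(\theta/4)^{2t}/16$. Harnack's inequality for the non-negative harmonic function $\log(H/|G|)$ now gives $|G(x)|\ge\mu^3/H^2\ge D^{-O(t)}L^{-2}$. □

**Shortening a list:** We use the Johnson bound in the following form.

CLAIM 2.4. *A family of sets of density at least $\beta>\sqrt\varrho$, whose pairwise intersections have density at most $\varrho$, has at most $1/(\beta-\sqrt\varrho)$ members.*

*Proof.* For $\ell$ sets of average density $\beta'$, Cauchy–Schwarz gives $(\ell\beta')^2\le\ell\beta'+\ell^2\varrho$. Thus $\ell\le\beta'/(\beta'^2-\varrho)\le1/(\beta-\sqrt\varrho)$. □

Call two polynomials *far* if they differ by more than $1/16$ in some coefficient.

LEMMA 2.5. *Consider a list of $t$-sparse polynomials in which any two far members are within $8t\sqrt\eta$ of each other on at most a fraction $\varrho$ of the grid. Let $\alpha\ge\sqrt\varrho+\epsilon$. In polynomial time one can select at most $2/\epsilon$ members so that the following holds with probability at least $9/10$. Every member that is a $\sqrt\eta$-approximation of a polynomial with agreement at least $\alpha$ is not far from some selected member.*

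*Proof.* For a member $G$, compute $|G[k]-f(k)|$ by a fixed procedure with error at most $\eta$, and let $S_G$ be the set of $k$ where the result is at most $3t\sqrt\eta$. For the members named in the statement, $S_G$ has density at least $\alpha$.

By Chernoff bounds, sampling estimates all the densities to within $\epsilon/4$ with probability at least $9/10$. Keep the members whose estimate is at least $\alpha-\epsilon/4$, and select a maximal pairwise far subfamily. On $S_G\cap S_{G'}$ we have $|G[k]-G'[k]|\le8t\sqrt\eta$, so Claim 2.4 applies with $\beta=\alpha-\epsilon/2$. If the subfamily is too large, the sampling has failed and we return the empty list. □

## 3. Univariate polynomials

Let $P=\sum a_ex^e$ be admissible and let $\rho=d/D$. The algorithm reads the box on a window of consecutive grid points and finds an algebraic curve through the answers. It then applies Prony's method to the branches of that curve.

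**3.1. Approximating $P$ on a window.** Fix a center $k_0\in\mathbb Z_D$ and a number $0<\xi\le1/4$. Put
$$K=\Big\lceil\frac2{\xi^2}\ln\frac{32tL}{\xi^2\eta}\Big\rceil,\qquad M=\lceil K/\xi\rceil,\qquad m=\lfloor\rho M\rfloor+2K.$$
The window consists of the indices $k_0+u$, taken modulo $D$, for the integers $|u|\le(1-\xi)M/2$. The number $N$ of these integers satisfies $(1-2\xi)M\le N\le M$, and so
$$\xi\le m/N\le\rho+8\xi.\tag1$$

Let $\Omega$ be the open $1/M$-neighborhood of the arc $\{\exp(\mathrm i\varphi):|\varphi|\le(1-\xi)\pi\}$. It is connected and misses the negative real axis. Using principal powers, define on $\Omega$
$$\Phi(z)=\sum_ec_ez^{\nu_e},\qquad c_e=a_e\omega_D^{ek_0},\qquad\nu_e=K+eM/D.$$
Then $\Phi(\omega_M^u)=\omega_M^{uK}P[k_0+u]$. Each $\nu_e$ lies in $[0,5M/4]$, and for $\nu$ in this range we have $1/4\le|z^\nu|\le4$ on $\Omega$.

LEMMA 3.1. *There is a polynomial $p$ of degree at most $m$ with $|p-\Phi|\le\eta$ on $\Omega$.*

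*Proof.* Let $w=(2-z-z^{-1})/4$, which equals $\sin^2(\varphi/2)$ at $z=\exp(\mathrm i\varphi)$. On the arc $w\le1-\xi^2$. Since $|dw/dz|\le1$ on $\Omega$, we have $|w|\le1-\xi^2/2$ there.

For $0\le\gamma<1$ we have $\cos\gamma\varphi={}_2F_1(-\gamma,\gamma;\frac12;w)$ [AS64, 15.1.17]. This identity and its derivative in $\varphi$ give
$$z^\gamma={}_2F_1(-\gamma,\gamma;\tfrac12;w)+\frac{z-z^{-1}}2\,\gamma\;{}_2F_1(1-\gamma,1+\gamma;\tfrac32;w)$$
on the arc, and hence on $\Omega$. The coefficients of $w^k$ in the two series are
$$\prod_{j<k}\frac{j^2-\gamma^2}{(j+\frac12)(j+1)}\qquad\text{and}\qquad\prod_{j<k}\frac{(j+1)^2-\gamma^2}{(j+\frac32)(j+1)},$$
which are at most $2$ and $1$ in modulus. Keeping the terms with $k<K$ gives a Laurent polynomial with exponents in $[-K,K]$ and error at most $8\xi^{-2}\exp(-K\xi^2/2)\le\eta/(4tL)$.

Take $\gamma$ to be the fractional part of $\nu_e$, multiply by $c_ez^{\lfloor\nu_e\rfloor}$, and sum over $e$. □

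In particular $|p|\le5tL$ on $\Omega$. The algorithm computes Gaussian rationals $z_u$ within $\eta/(10MtL)$ of $\omega_M^u$, and $y_u$ within $\eta$ of $\omega_M^{uK}f(k_0+u)$. By Cauchy's estimate for $p'$,
$$|f(k_0+u)-P[k_0+u]|\le\eta\quad\Longrightarrow\quad|p(z_u)-y_u|\le4\eta.\tag2$$
Let $\mathbb D_u$ be the open disc of radius $1/(2M)$ about $z_u$. These discs are disjoint, and each is at distance at least $1/(3M)$ from the complement of $\Omega$.

CLAIM 3.2. *Given $\ell$ points, there is a circle about $z_u$ such that every open disc of radius $1/(4M(\ell+1))$ centered on the circle lies in $\mathbb D_u$ and contains none of the points.*

*Proof.* The distances from $z_u$ to the points cut $[0,1/(2M)]$ into at most $\ell+1$ intervals. Take the midpoint of the longest as the radius. □

**3.2. Finding $p$ on an algebraic curve.** Let $\eta'\ge\eta$. We say that a non-zero $Q\in\mathbb Q(\mathrm i)[z,y]$ *fits $p$ with parameters $(\Delta,\eta')$* if the following hold.

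1. Every monomial $z^iy^j$ of $Q$ has $i+mj\le\Delta$.
2. There are an integer $s$ and a set $A$ with $s|A|>\Delta$ such that, for $u\in A$, the polynomial $Q$ vanishes to order at least $s$ at $(z_u,y_u)$ and $|p(z_u)-y_u|\le4\eta'$.

Such a $Q$ involves $y$, since otherwise it would have more than $\Delta$ zeros. Let $Q^*$ be the product of its distinct irreducible factors that involve $y$. Call $z$ *singular* if it is a zero of the leading coefficient of $Q$ in $y$, or of the resultant of $Q^*$ and $Q^*_y$ with respect to $y$. There are at most $2\Delta^2$ singular points.

On a disc without singular points, the roots of $Q(z,\cdot)$ are given by analytic functions that never meet. We call these the *branches*.

LEMMA 3.3. *Suppose that $Q$ fits $p$ with parameters $(\Delta,\eta')$. Then $\Omega$ contains a disc of radius $r=1/(2^{15}M\Delta^3)$, without singular points, on which some branch $g$ satisfies $|g-p|\le8\eta'$.*

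*Proof.* The polynomial $R(z)=Q(z,p(z))$ has degree at most $\Delta$. If $R\equiv0$, then $p$ is itself a branch and Claim 3.2 supplies the disc.

Otherwise, for some $u\in A$, the disc $\mathbb D_u$ contains fewer than $s$ zeros of $R$, counted with multiplicity. Apply Claim 3.2 to the singular points and the zeros of $R$. We get a circle such that the discs of radius $r_1=1/(16M\Delta^2)$ centered on it avoid all these points.

Let $\kappa=p(z_u)-y_u$, and let $R_\lambda(z)=Q(z,p(z)-\lambda\kappa)$ for $0\le\lambda\le1$. Then $R_0=R$, while $R_1$ vanishes to order at least $s$ at $z_u$. If no $R_\lambda$ vanished on the circle, the argument principle would give $R_0$ and $R_1$ equally many zeros inside it. So some $R_\lambda$ vanishes at a point $z^*$ of the circle. On the disc of radius $r_1$ about $z^*$ there is therefore a branch $g$ such that $h=p-g$ satisfies $|h(z^*)|\le4\eta'$.

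It remains to show that $h$ grows slowly. We use a classical argument for multivalent functions (compare [Hay94]), and may assume that $h$ is not constant.

The function $h$ has no zero on the disc, because $R$ has none. It also takes each value $a$ at most $\Delta$ times. Indeed, $h(z)=a$ implies $Q(z,p(z)-a)=0$. If this polynomial in $z$ vanished identically, then $p-a$ would be a branch that meets $g$, and $h$ would be constant.

Hence $F=\log h$ is analytic on the disc, and its image contains no disc of radius greater than $\pi\Delta$. Such a disc would contain $\Delta+1$ points congruent modulo $2\pi\mathrm i$.

Bloch's theorem [Con78, Ch. XII] states that if $F$ is analytic on a closed disc of radius $a$ about $z$, then its image contains a disc of radius $a|F'(z)|/72$. Taking $a=r_1/3$ gives $|F'(z)|\le700\Delta/r_1$ for $|z-z^*|\le r_1/2$. Since $r\le r_1/(1400\Delta)$, within distance $r$ of $z^*$ we have $|F-F(z^*)|\le1/2$. Thus $|h|\le2|h(z^*)|$ there. □

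**3.3. From a branch to the polynomial.**

LEMMA 3.4. *There is an absolute constant $c_1$ with the following property. Suppose that $Q$ fits $p$ with parameters $(\Delta,\eta')$, where $\eta\le\eta'\le(2tD\Delta)^{-c_1t}$. Then from $Q$ one can compute, in polynomial time, a list that contains a $\sqrt{\eta'}$-approximation of $P$.*

*Proof.* We try every point $z_0$ of a square lattice of mesh $r/2$ in $|z|\le2$, and every root of $Q^*(z_0,\cdot)$. In one trial $z_0$ is within $r/2$ of the center of the disc of Lemma 3.3 and the root is $g(z_0)$. Consider this trial.

We first compute derivatives of $g$. Let $\mathcal E=Q^*_y\partial_z-Q^*_z\partial_y$. Implicit differentiation gives $g^{(j)}=U_j(z,g)/Q^*_y(z,g)^{2j-1}$, where
$$U_1=-Q^*_z,\qquad U_{j+1}=Q^*_y\,\mathcal EU_j-(2j-1)U_j\,\mathcal EQ^*_y.$$
The $U_j$ have polynomial degree and bit size. Also $|Q^*_y(z_0,g(z_0))|\ge2^{-poly}$, because the resultant at $z_0$ is a non-zero Gaussian rational of polynomial size. So polynomially many derivatives can be computed to polynomially many bits.

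We have $|g|\le6tL$ within $r/2$ of $z_0$. Hence $O(\log(tL/\eta))$ terms of the Taylor series evaluate $g$ to within $\eta$ at any point within $r/4$ of $z_0$. Do this at the points $z_0\exp(\mathrm ij\vartheta)$, $0\le j<2t$, where $\vartheta=r/(16t)$. The results are within $10\eta'$ of
$$\Phi(z_0\exp(\mathrm ij\vartheta))=\exp(\mathrm ij\vartheta K)\sum_e(c_ez_0^{\nu_e})\,\zeta^{ej},$$
where $\zeta=\exp(\mathrm i\theta)$ and $\theta=\vartheta M/D=1/(2^{19}tD\Delta^3)$.

Remove the first factor and apply Lemma 2.2 with $\gamma=11\eta'$. This is allowed for large $c_1$, since $|c_ez_0^{\nu_e}|\ge1/4$. We obtain the exponents $e$. Dividing the coefficients by $z_0^{\nu_e}\omega_D^{ek_0}$ gives the $a_e$ with error $O(\eta'(4/\theta)^t)\le\sqrt{\eta'}$. □

**3.4. The algorithm.**

THEOREM 3.5. *Let $\sqrt{d/D}+\epsilon\le\alpha\le1$ with $\epsilon>0$, and let $b=\lceil C(t\log(D/\epsilon)+\log L)\rceil$ for a large enough absolute constant $C$. There is a randomized algorithm that runs in time $poly(t,\log D,\log L,1/\epsilon)$ and outputs at most $2/\epsilon$ polynomials, each with at most $t$ terms. For each admissible univariate $P$ with agreement at least $\alpha$, the output contains a $1/8$-approximation of $P$ with probability at least $2/3$.*

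*Proof.* Take $\xi=\epsilon^2/128$, $s=\lceil9/\epsilon\rceil$ and $\Delta=\lceil(s+1)\sqrt{mN}\rceil$. Choose $\lceil4/\epsilon\rceil$ independent uniform centers $k_0$.

For each center, find a non-zero $Q$ that satisfies condition 1 of Section 3.2 and vanishes to order $s$ at all $N$ points $(z_u,y_u)$. As in [GS99], it exists because there are at least $\Delta^2/(2m)$ unknowns and only $Ns(s+1)/2$ linear equations. Run Lemma 3.4 on $Q$.

Let $A$ be the set of $u$ at which the box is within $\eta$ of $P$. Each window has $|A|\ge(\alpha-\epsilon/2)N$ with probability at least $\epsilon/2$. So some window does, except with probability $\exp(-2)$. For that window, (1) gives $|A|\ge\sqrt{mN}+\epsilon N/4$. In particular $m\le N$, and
$$s|A|>(s+2)\sqrt{mN}\ge\Delta.$$
By (2), $Q$ fits $p$ with parameters $(\Delta,\eta)$.

We must check that $b\ge c_1t\log(2tD\Delta)$, since $\Delta$ itself depends on $b$. We have $\Delta\le(2b/\epsilon)^{O(1)}$, $t\le D$, and $t\log b\le t\log(Ct)+b/C$. Thus $t\log(2tD\Delta)=O(b(\log C)/C)$, which suffices for large $C$. So the candidates include a $\sqrt\eta$-approximation of $P$.

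Discard the candidates that have a non-zero coefficient of modulus outside $[1/2,2L]$. By Lemma 2.3 we may apply Lemma 2.5 with $\varrho=d/D$. With probability at least $9/10$, a selected polynomial is within $1/16+\sqrt\eta\le1/8$ of $P$ in every coefficient. It has the same exponents as $P$, because neither has a non-zero coefficient of modulus below $1/2$. □

## 4. Reaching the optimal agreement

In this section $\epsilon$ is fixed, $\rho+\epsilon\le\alpha\le1$, and *all constants may depend on $\epsilon$*. We use the window of Section 3.1 with $\xi=\epsilon/32$. Again $A$ is the set of $u$ at which the box is within $\eta$ of $P$.

Call the window *good* if $|A|\ge(\rho+\epsilon/2)N$. A random window is good with probability at least $\epsilon/2$. With $h=\lceil16/\epsilon\rceil$, inequality (1) shows that a good window has
$$|A|\ge(1+4/h)\,m.\tag3$$

We find a differential equation of constant order that $p$ nearly satisfies. Together with sparsity, it expresses all the values in the window through a constant number of parameters. This lets us enumerate the possible sets of right answers.

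**4.1. Interpolating a differential equation.** Write $p^{[j]}=p^{(j)}/j!$. For a polynomial $Q(z,Y_0,\dots,Y_W)$, let $Q[p](z)=Q(z,p^{[0]}(z),\dots,p^{[W]}(z))$.

The next lemma is a form of the interpolation step of [BCP+26, Jer26, HKS26], and its idea is theirs. We include a proof because we need it over $\mathbb Q(\mathrm i)$.

LEMMA 4.1. *There are constants $\sigma$ and $W$ such that the following holds with $s=h\sigma$ and $B=s+2\sigma$. In polynomial time one can find a non-zero $Q(z,Y_0,\dots,Y_W)$, of degree less than $\sigma m$ in $z$ and total degree at most $B$ in the $Y_j$, such that $Q[\tilde p]$ vanishes to order at least $s$ at $z_u$ whenever $\tilde p$ is a polynomial with $\tilde p(z_u)=y_u$.*

*Proof.* Taylor's formula gives $\tilde p(z_u)=\sum_{j\ge0}(-T)^j\tilde p^{[j]}(z_u+T)$. So it suffices to impose, for every $u$,
$$Q\Big(z_u+T,\ y_u-\sum_{1\le j<s}(-T)^jY_j,\ Y_1,\dots,Y_W\Big)\equiv0\pmod{T^s}.\tag4$$

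Give $Y_j$ weight $j$, and allow in $Q$ only $Y$-monomials of degree at most $B$ and weight at most $W$. Let $a(W)$ count these monomials, and let $a'(W)$ count those without $Y_0$. There are $\sigma m\,a(W)$ unknowns.

Modulo $T^s$, the substitution in (4) removes $Y_0$, does not raise the degree in the $Y_j$, and raises the weight by less than $s$. So there are at most $Ns\,a'(W+s)$ equations. Since $N\le m/\xi$, it is enough to find $\sigma$ and $W$ with
$$a(W)>(h/\xi)\,a'(W+s).\tag5$$

Let $F_j=\prod_{i=1}^j(1-q^i)^{-1}$, the generating function of partitions with at most $j$ parts. Then
$$(1-q)\sum_Wa'(W)q^W=F_B,\qquad(1-q)\sum_Wa(W)q^W=\sum_{j=0}^BF_j.$$
Choose $0<q<1$ with $q^{s+\sigma}=1/(2\sigma)$. For $s+\sigma\le j\le B$ we have $F_j/F_B\ge1-\sigma q^{s+\sigma}=1/2$. Hence
$$\sum_Wa(W)q^W\ \ge\ \frac\sigma2\sum_Wa'(W)q^W\ \ge\ \frac{\sigma q^s}2\sum_Wa'(W+s)q^W.$$
The factor $\sigma q^s/2=(2\sigma)^{1/(h+1)}/4$ exceeds $h/\xi$ when $\sigma$ is a large constant. Then (5) holds for some $W$ that depends only on $\epsilon$. □

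**4.2. Making the equation regular.** Write $Q=\sum_\beta Q_\beta(z)Y^\beta$. Let $\mathcal F$ be the family of non-zero polynomials obtained from $Q$ by deleting some of these terms and then taking partial derivatives in the $Y_j$. It has constant size.

Put $\Gamma=(2tLDM)^{c_2}$ for a large integer constant $c_2$, and put $E=(a(W)+1)(B+2)$.

LEMMA 4.2. *Suppose that the window is good, $\tau\ge2$ and $\eta\le\Gamma^{-\tau^E}$. Then there are a scalar multiple $Q'$ of a member of $\mathcal F$, a number $0<\delta\le1/\Gamma$, and a disc of radius $\Theta(M^{-4})$ inside some $\mathbb D_u$, on which*
$$|Q'[p]|\le\delta^\tau,\qquad\Big|\frac{\partial Q'}{\partial Y_j}[p]\Big|\ge\frac\delta2.$$
*Here $Y_j$ is the variable of highest index in $Q'$. On the same disc, the coefficients of the $Y$-monomials of $Q'$ are $O(1)$.*

*Proof.* The polynomial $R=Q[p]$ has degree at most $\Delta=(s+3\sigma)m=\Theta(M)$, and $\Delta<s|A|$ by (3). Choose $u\in A$ so that $R$ has fewer than $s$ zeros in $\mathbb D_u$, or choose any $u\in A$ if $R\equiv0$. Apply Claim 3.2 to the $O(M)$ zeros of the non-zero polynomials among $R$ and the $Q_\beta$. The resulting circle keeps a distance $r_1=\Theta(M^{-2})$ from them.

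Let $\kappa=p(z_u)-y_u$. By Lemma 4.1, $\tilde R=Q[p-\kappa]$ vanishes to order at least $s$ at $z_u$. By Rouché's theorem, some point $z^*$ of the circle satisfies $|R(z^*)|\le|R(z^*)-\tilde R(z^*)|$. This is trivially true if $R\equiv0$.

Scale $Q$ so that $\max_\beta|Q_\beta(z^*)|=1$. We have $|\kappa|\le4\eta$, and $|p^{[i]}|\le5tL(3M)^i$ on $\mathbb D_u$. Therefore $|R(z^*)|\le(2tLM)^{O(1)}\eta$.

Let $\|\cdot\|$ denote the maximum modulus on the closed disc of radius $r_2=r_1/(4\Delta)$ about $z^*$. Splitting into linear factors shows that $\|R\|\le2|R(z^*)|$ and $\|Q_\beta\|\le2|Q_\beta(z^*)|$.

Put $\delta_l=\Gamma^{-\tau^l}$. There are at most $a(W)$ numbers $|Q_\beta(z^*)|$. So for some $0\le l\le E-B-2$, none of them lies in $(\delta_{l+B+2},\delta_l]$. Delete the terms with $|Q_\beta(z^*)|\le\delta_l$ and call the result $Q^{(0)}$. It is non-zero, and
$$\|Q^{(0)}[p]\|\le(2tLM)^{O(1)}(\eta+\delta_{l+B+2})\le\Gamma\delta_{l+B+2}\le\delta_{l+B+1}.$$

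Obtain $Q^{(i+1)}$ by differentiating $Q^{(i)}$ in its $Y$-variable of highest index, and stop when no such variable remains. This takes at most $B$ steps. It ends at a positive integer multiple of a retained $Q_\beta$, whose norm exceeds $\delta_l$. Hence for some $i$
$$\|Q^{(i)}[p]\|\le\delta_{l+B+1-i}\qquad\text{and}\qquad\|Q^{(i+1)}[p]\|>\delta_{l+B-i}.$$
Take $Q'=Q^{(i)}$ and $\delta=\delta_{l+B-i}$.

Finally, $Q^{(i+1)}[p]$ has degree at most $\Delta$. By Bernstein's inequality its derivative has norm at most $\Delta/r_2$ times its own. It therefore keeps half its maximum modulus on a subdisc of radius $r_2/(4\Delta)$. □

**4.3. Listing the sets of right answers.** Let $\tau=4c_3t^2$ for a large integer constant $c_3$, and let $\eta'=\Gamma^{-\tau/4}$.

LEMMA 4.3. *Suppose that the window is good and $\eta\le\Gamma^{-\tau^E}$. In polynomial time one can list sets of indices, one of which, $A'$, contains $A$ and satisfies $|p(z_u)-y_u|\le3\eta'$ for all $u\in A'$.*

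*Proof.* We guess the member of $\mathcal F$ in Lemma 4.2 and the number $t'\le t$ of terms of $P$. We also guess a point $z_0$, from a rational lattice of mesh $\Theta(M^{-4})$, whose distance from the center of the disc of that lemma is at most half its radius. There are polynomially many guesses, and we consider a correct one. Let $x_i=p^{[i]}(z_0)$ and $x=(x_0,\dots,x_j)$.

*Step 1: the Taylor coefficients as functions of $x$.* We solve the equation term by term, as in [Kop15]. For $k\ge1$, the coefficient of $T^k$ in $Q'[p](z_0+T)$ has the form
$$\binom{j+k}jS(x)\,x_{j+k}+E_k(x_0,\dots,x_{j+k-1}),\qquad S(x)=\frac{\partial Q'}{\partial Y_j}(z_0,x).\tag6$$
Put $\hat x_i=x_i$ for $i\le j$. Define $\hat x_{j+1},\dots,\hat x_{j+2t}$ successively by setting (6) to zero. These are rational functions of $x$, and they do not depend on the scaling of $Q'$.

A monomial of $E_k$ has degree at most $B$, and its factors $x_{j+k_i}$ with $k_i\ge1$ satisfy $k_i<k$ and $\sum k_i\le k$. Thus $\sum(2k_i-1)\le2k-2$. By induction, $S^{2k-1}\hat x_{j+k}$ is a polynomial in $x$ whose degree and coefficient length are at most $2k-1$ times a fixed polynomial bound.

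Now take the true $x$ and $k\le2t$. By Lemma 4.2 and Cauchy's estimates, (6) has modulus at most $\Gamma^k\delta^\tau$, and $|S(x)|\ge\delta/2$. The same estimates show that $E_k$ has Lipschitz constant $\Gamma^{O(t)}$ within distance $1$ of the true coefficients. Since $\Gamma\le1/\delta$, the errors $\mathit{err}_k=\max_{i\le j+k}|\hat x_i-x_i|$ obey
$$\mathit{err}_0=0,\qquad\mathit{err}_k\le\delta^{-O(t)}(\delta^\tau+\mathit{err}_{k-1})$$
as long as they are below $1$. For large $c_3$ this gives $\mathit{err}_{2t}\le\delta^{\tau-O(t^2)}\le\Gamma^{-\tau/2}$.

*Step 2: the whole window as a function of $x$.* Let $c'_e=c_ez_0^{\nu_e}$ and
$$\mu_k=\Big(z\frac d{dz}\Big)^k\Phi\,(z_0)=\sum_ec'_e\nu_e^k,\qquad0\le k<2t.$$
Each $\mu_k$ is a known linear combination of the first $2t$ Taylor coefficients of $\Phi$ at $z_0$, with multipliers at most $\Gamma^{O(t)}$. Substituting the $\hat x_i$ gives $\hat\mu_k$. By Step 1, Lemma 3.1 and Cauchy's estimates, $|\hat\mu_k-\mu_k|\le\Gamma^{O(t)-\tau/2}$.

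Form the $t'\times t'$ matrices $H_0=(\mu_{i+k})$, $H_1=(\mu_{i+k+1})$ and $V=(\nu_e^i)_{i,e}$, where $0\le i,k<t'$. Then
$$H_0=V\,\mathrm{diag}(c'_e)\,V^{\mathsf T},\qquad H_1H_0^{-1}=V\,\mathrm{diag}(\nu_e)\,V^{-1}.$$
With $\lambda_u=\log z_u-\log z_0$, it follows that $\Phi(z_u)$ is the first coordinate of
$$\exp(\lambda_uH_1H_0^{-1})\,(\mu_0,\dots,\mu_{t'-1})^{\mathsf T}.\tag7$$
Define $\Psi_u(x)$ as this coordinate after three changes. Use $\hat\mu_k$ for $\mu_k$, round $\lambda_u$ to within $\eta$, and truncate the exponential series after $O(M+b)$ terms.

The $\nu_e$ lie in $[0,2M]$ and are at least $1/D$ apart, and $|c'_e|\ge1/4$. By Lagrange's formula, $V$, $V^{-1}$ and $H_0^{-1}$ have norms at most $\Gamma^{O(t)}$. Hence the perturbed $H_0$ is invertible. After conjugation by $V$, the perturbed exponent in (7) is $X+Z$, where $X=\lambda_u\mathrm{diag}(\nu_e)$ and $\|Z\|\le\Gamma^{O(t)-\tau/2}$.

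We have $|\lambda_u|\le7$ and $|\mathrm{Re}\,\lambda_u|\le3/M$. So $\|X\|=O(M)$, and truncation changes $\exp(X+Z)$ by at most $\eta$. The real parts of the entries of the diagonal matrix $X$ are $O(1)$, so Duhamel's formula gives $\|\exp(X+Z)-\exp X\|=O(\|Z\|)$. Altogether, for large $c_3$,
$$|\Psi_u(x)-p(z_u)|\le\Gamma^{O(t)-\tau/2}\le\eta'.$$
By (2), the set $A'=\{u:|\Psi_u(x)-y_u|\le2\eta'\}$ has both required properties.

*Step 3: enumeration.* The $\Psi_u$ are rational functions of at most $W+1$ complex variables. They arise from the $\hat x_i$ by linear combinations, one matrix inversion and polynomially many matrix powers. So they have polynomial degree and bit size, and can be written down in polynomial time. They have a common denominator, formed from powers of $S$ and of the numerator of the perturbed $\det H_0$, which is non-zero at the true $x$.

After clearing this denominator, $A'$ is determined by the signs of $N$ rational polynomials in the real and imaginary parts of $x$. For a fixed number of real variables, all sign patterns realized by a given family of rational polynomials can be listed in time polynomial in their number, degrees and bit size [BPR06, Ch. 13]. We output the set belonging to each pattern. □

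**4.4. The algorithm.**

THEOREM 4.4. *Fix $\epsilon>0$. Let $d/D+\epsilon\le\alpha\le1$, and let $b=\lceil(2t)^C\log(2DL)\rceil$ for a large enough $C=C(\epsilon)$. There is a randomized algorithm that outputs a list in time $poly(t,\log D,\log L)$, where the polynomial depends on $\epsilon$. For each admissible univariate $P$ with agreement at least $\alpha$, the list contains a $1/8$-approximation of $P$ with probability at least $2/3$. With probability at least $2/3$ it contains, exactly, all such $P$ that have integer coefficients.*

*Proof.* Since $M=O(b)$, we have $\log\Gamma=O(C\log(2t)+\log(2DL))$, with a constant independent of $C$. Thus $b\ge\tau^E\log\Gamma$ for large $C$, and Lemma 4.3 applies to a good window.

For each set listed by that lemma that has more than $m$ indices, choose $m+1$ of them. Let $q(z)$ be the polynomial of degree at most $m$ through the corresponding points $(z_u,y_u)$, and run Lemma 3.4 on $y-q(z)$.

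By (3), the set $A'$ is large enough. For it, $y-q(z)$ fits $p$ with parameters $(m,\eta')$ and $s=1$. Also $\eta\le\eta'\le(2tDm)^{-c_1t}$. So a good window yields a $1/8$-approximation of $P$. We add to the list the polynomials obtained by rounding coefficients to integers. These include $P$ if $P$ is integral.

Let $\ell$ be the polynomial bound on the length of the list from one window. Every integral $P$ with agreement at least $\alpha$ appears in that list with probability at least $\epsilon/2$. Hence there are at most $2\ell/\epsilon$ such $P$, and $O(\log(2\ell))$ independent windows give both assertions. □

## 5. Multi-variate polynomials

We restrict the box to lines and apply Theorem 3.5. Constants are again absolute. Let $P=\sum_ea_ex^e$ have at most $t$ terms, exponents $e\in\{0,\dots,d\}^n$, integer coefficients bounded by $L$, and agreement at least $\alpha$.

For $k\in\mathbb Z_D^n$ and a vector $v$ of positive integers, the function $u\mapsto f(k+uv)$ is a black box for
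$$P_{k,v}(x)=\sum_ea_e\omega_D^{\langle e,k\rangle}x^{\langle e,v\rangle}.$$
Say that $v$ *separates* a set if $\langle\cdot,v\rangle$ is injective on it. Put $d'=\lfloor\alpha^2D/16\rfloor$. If $v$ separates the exponents of $P$ and $d\|v\|_1\le d'$, then $P_{k,v}$ is admissible with degree bound $d'$.

CLAIM 5.1. *For any $\ell$ distinct integer vectors, one can find in polynomial time a separating vector with entries in $\{1,\dots,\ell^2\}$.*

*Proof.* Choose the entries in order. Each pair of vectors forbids at most one value, at the last coordinate in which the two differ. □

The procedure $LINES(v)$ chooses $J=\lceil(3/\alpha)\ln(20n+10)\rceil$ independent uniform points $k$. On each of the corresponding lines it runs Theorem 3.5 with degree bound $d'$, agreement $\alpha/2$ and $\epsilon=\alpha/4$. Let $EXP(v)$ be the set of all exponents in its output. This set always has at most $T=\lceil8Jt/\alpha\rceil$ elements.

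Suppose that $v$ separates the exponents of $P$ and $d\|v\|_1\le d'$. The expected agreement on a line is at least $\alpha$, so a line has agreement at least $\alpha/2$ with probability at least $\alpha/2$. Therefore, except with probability $(1-\alpha/3)^J\le1/(20n+10)$, some line yields a $1/8$-approximation of its $P_{k,v}$. In that case we say that the call *succeeds*.

The difficulty is that the outputs for different directions contain many spurious exponents, and the true ones must be matched across directions. We do this one direction at a time.

1. Let $R=10(n+1)t^2$ and choose $v_0$ uniformly in $\{1,\dots,R\}^n$. For $1\le i\le n$, obtain $v_i$ from $v_0$ by adding $1$ to its $i$-th coordinate. Put $S_0=EXP(v_0)$.

2. For $i=1,\dots,n$, let $C_i=S_{i-1}\times EXP(v_i)$. Find $\lambda=(\lambda_0,\dots,\lambda_i)$ separating $C_i$ by Claim 5.1. Put
$$w_i=\sum_{j\le i}\lambda_jv_j,\qquad S_i=\{\phi\in C_i:\langle\phi,\lambda\rangle\in EXP(w_i)\}.$$

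3. Consider each polynomial output by $LINES(w_n)$, together with its point $k$. Write each of its exponents as $\langle\phi,\lambda\rangle$, with $\phi\in S_n$ and the last vector $\lambda$. Replace that exponent by $e=(\phi_1-\phi_0,\dots,\phi_n-\phi_0)$. Multiply the coefficient by $\omega_D^{-\langle e,k\rangle}$ and round it to an integer. Discard the polynomial if this is impossible or violates the bounds $d$ and $L$.

THEOREM 5.2. *There are absolute constants $c$ and $C$ such that the following holds. Let $0<\alpha\le1$, $D\ge d\,(2nt/\alpha)^c$ and $b=\lceil C(t\log D+\log L)\rceil$. Given any black box $f$ on $\mathbb Z_D^n$, a randomized algorithm outputs at most $4/\alpha$ polynomials, using $poly(n,t,\log D,\log L,1/\alpha)$ bit operations. With probability at least $2/3$, the output contains every integer polynomial that has at most $t$ terms, degree at most $d$ in each variable and coefficients bounded by $L$, and that is within $2^{-b}$ of $f$ on at least a fraction $\alpha$ of the grid.*

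*Proof.* Since $\lambda$ separates $C_i$, we have $|S_i|\le|EXP(w_i)|\le T$, whatever the box answers. Hence $|C_i|\le T^2$, and every direction used has $\ell_1$-norm at most
$$n(n+1)(R+1)T^4=(2nt/\alpha)^{O(1)}.$$
For large $c$ all the restrictions therefore have degree at most $d'$, and the running time is polynomial. Since $D\ge4/\alpha$, the accuracy $b$ suffices for Theorem 3.5.

Fix one $P$ as in the statement. Two given exponents collide under a given $v_i$ with probability at most $1/R$. So, except with probability $1/20$, all of $v_0,\dots,v_n$ separate the exponents of $P$. Assume that they do.

We claim that, as long as the calls succeed, $S_i$ contains $(\langle e,v_0\rangle,\dots,\langle e,v_i\rangle)$ for every exponent $e$ of $P$. This is clear for $i=0$. For $i\ge1$ these vectors lie in $C_i$ by induction, and they are distinct. Their inner products with $\lambda$ are the numbers $\langle e,w_i\rangle$. Thus $w_i$ separates the exponents of $P$, and a successful call to $LINES(w_i)$ keeps all these vectors in $S_i$.

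There are $2n+1$ calls, each with fresh randomness, so the probability that one fails is at most $1/10$. If none fails, Step 3 outputs $P$. One run therefore finds $P$ with probability more than $1/2$.

It remains to find all such $P$ together and to shorten the list. Let $G$ be the difference of two distinct integer polynomials that obey the bounds $t,d,L$. By Claim 5.1, some $v$ with entries at most $4t^2$ separates the exponents of $G$. Apply Lemma 2.3 to every $G_{k,v}$ and average over $k$. This shows that $|G[k]|\le8t\sqrt\eta$ on at most a fraction $4ndt^2/D\le\alpha^2/4$ of the grid.

By Claim 2.4, at most $2/\alpha$ such integer polynomials have agreement at least $\alpha$. Hence $\lceil\log(20/\alpha)\rceil$ independent runs find them all with probability at least $9/10$. Finally, apply Lemma 2.5 with $\varrho=\alpha^2/4$ and $\epsilon=\alpha/2$. It leaves at most $4/\alpha$ polynomials. Distinct integer polynomials are far, so with probability at least $9/10$ none of the required ones is lost. □
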